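# Follow the Shortest Steps: A Short Convergence Proof for Consistent Motion Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2021) fuse geometric models for motion segmentation with an alternating algorithm. Their main theorem asserts that the whole sequence of iterates converges to a critical point, with an $O(1/T)$ rate. Such results are normally derived from the nonsmooth Kurdyka–Łojasiewicz theorem. We give a short proof that uses neither that theorem nor any general convergence result. We select an analytic curve of the shortest steps available at each loss level, and differentiate the loss along it. Beyond calculus and elementary convexity, only the Tarski–Seidenberg theorem and the curve selection lemma are needed. The rate is proved for the loss and for the averaged squared stationarity residual.

With exactly solved subproblems, the result holds for the surrogate problem with any weight $\alpha_3>0$ and no eigengap. With the closed-form spectral update we assume, following the source, that the gaps between the $k$-th Laplacian eigenvalue and its distinct neighbors have infimum $\delta>0$ along the run. The result then holds for the original problem, and for the surrogate when $\alpha_3\le\alpha_2\delta$. A $2\times2$ example shows that, for this update, the surrogate statement is false in the larger published range $\alpha_3<2\alpha_2\delta$.

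## Introduction

Motion segmentation assigns tracked points in a video to the objects that carry them. Different geometric models give different affinities between these points. Jiang et al. (2021) reconcile them by factoring each affinity matrix into a shared mask and a model-specific magnitude. They minimize the resulting nonconvex loss one block at a time, and state global convergence for a surrogate problem (their Theorem 2) and for the original problem (their Theorem 3). Convergence of the whole sequence is the hard part, since alternating minimization can fail to converge even on smooth convex functions (Bolte and Pauwels 2020).

Earlier guarantees are of two kinds. **(a)** Subsequence results, such as that of Lu et al. (2019) for the block-diagonal regularizer, show that cluster points are critical. **(b)** Whole-sequence results rest on the Kurdyka–Łojasiewicz (KL) inequality (Attouch et al. 2010; Attouch, Bolte, and Svaiter 2013; Xu and Yin 2013; Bolte, Sabach, and Teboulle 2014), as do recent refinements of the rates (Bento et al. 2026). The closest to our argument are Bolte and Pauwels (2016), who track the optimal value of the subproblem, and Zhu and Li (2018), who need sufficient decrease in only one block. Both use the KL inequality. The surrogate problem and its spectral solution come from Yang et al. (2020).

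The shortest previous route known to us proves sufficient decrease and a subgradient bound, and then invokes the KL theorem for nonsmooth functions (Bolte, Daniilidis, and Lewis 2007). That inequality is local, so one must either make it uniform over the cluster set or show by induction that the iterates stay near one cluster point. A summation finishes the proof. Most of the difficulty lies in the quoted theorem. We compare with this route; the proofs of Jiang et al. are in a separate supplement, which we have not consulted.

In this paper we prove the one inequality that the summation needs, between the loss gap and the step length, directly from the definition of a step. Along a smooth curve of steps, the two minimizations make two derivatives vanish, whatever the constraints are. Choosing extremal points level by level is the *talweg* idea of Kurdyka (1998), developed by Bolte et al. (2010). We apply it to the steps of the algorithm in place of the gradient. The final summation is standard (Attouch and Bolte 2009).

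Our contributions are as follows.

- One short lemma, proved in full, replaces the nonsmooth KL theorem, the theory of limiting subdifferentials, and the localization argument.
- For the surrogate problem with exact updates, we remove the eigengap hypothesis.
- For the spectral update with a uniform eigengap, we prove both convergence statements, after correcting the surrogate's range by a factor of two. The corrected constant is sharp.

## Methodology

We first recall the model and then state the two facts that we quote.

### The Fusion Model

Fix $A^{(1)},\dots,A^{(V)}\in\mathbb R^{N\times N}$, an integer $1\le k\le N$, and positive constants $\alpha_1,\alpha_2,S_{\max},G_{\min}$. (Remark 2 treats $G_{\min}=0$.) All norms are Frobenius norms. The variable $z=(S,G,U)$ ranges over the closed convex set $\mathcal K=\mathcal S\times\mathcal G\times\mathcal U$, where

$$
\begin{aligned}
\mathcal S&=\{S=S^\top:\ 0\le S_{ij}\le S_{\max},\ S_{ii}=0\},\\
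\mathcal G&=\{(G^{(v)})_{v=1}^V:\ G^{(v)}_{ij}\ge G_{\min}\ (i\ne j),\ G^{(v)}_{ii}=0\},\\
\mathcal U&=\{U=U^\top:\ 0\preceq U\preceq I,\ \operatorname{tr}U=k\}.
\end{aligned}
$$

With $L_S=\operatorname{diag}(S\mathbf 1)-S$ and a real weight $\beta\ge0$, put

$$
F_\beta(z)=\frac12\sum_v\|A^{(v)}-S\odot G^{(v)}\|^2+\frac{\alpha_1}2\sum_v\|G^{(v)}\|^2+\alpha_2\langle L_S,U\rangle+\frac\beta2\|U\|^2. \tag{1}
$$

The *original problem* is to minimize $F_0$ over $\mathcal K$. The *surrogate problem* is to minimize $F_{\alpha_3}$ over $\mathcal K$, with $\alpha_3>0$.

The stationarity residual at $z\in\mathcal K$ is

$$
\sigma_\beta(z)=\min\bigl\{\|\nabla F_\beta(z)-\xi\|:\ \langle\xi,z'-z\rangle\ge0\ \text{ for all }z'\in\mathcal K\bigr\},
$$

and $z$ is *critical* if $\sigma_\beta(z)=0$. This is the usual notion: $\sigma_\beta(z)$ is the least norm of a subgradient of $F_\beta$ plus the indicator function of $\mathcal K$.

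### Two Facts on Semialgebraic Sets

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The following facts are Propositions 2.2.4 and 8.1.13 of Bochnak, Coste, and Roy (1998).

**Fact 1 (Tarski–Seidenberg).** *A subset of $\mathbb R^n$ defined by a finite formula built from polynomial equations and inequalities, logical connectives, and quantifiers over real variables is semialgebraic.*

**Fact 2 (Curve selection).** *If $w^*$ lies in the closure of a semialgebraic set $E\subset\mathbb R^n$, there is a real-analytic curve $w:(-1,1)\to\mathbb R^n$ with $w(0)=w^*$ and $w(\tau)\in E$ for $0<\tau<1$.*

## Optimization

The algorithm of Jiang et al. treats the three blocks in turn.

### Fix $S,U$, update $G$

The subproblem separates into scalar quadratics. For $i\neq j$, its solution is

$$
G^{(v)}_{ij}=\max\Bigl\{\frac{S_{ij}A^{(v)}_{ij}}{S_{ij}^2+\alpha_1},\ G_{\min}\Bigr\}. \tag{2}
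$$

This is a bounded Lipschitz function of $S\in\mathcal S$.

### Fix $G,U$, update $S$

For $i\ne j$, the minimizing $S_{ij}$ is the point of $[0,S_{\max}]$ nearest to

$$
\frac{\sum_v\bigl(G^{(v)}_{ij}A^{(v)}_{ij}+G^{(v)}_{ji}A^{(v)}_{ji}\bigr)-\alpha_2(U_{ii}+U_{jj}-2U_{ij})}{\sum_v\bigl((G^{(v)}_{ij})^2+(G^{(v)}_{ji})^2\bigr)}. \tag{3}
$$

Eq. (12) of the source omits the second square in the denominator. We use the actual minimizer of its subproblem.

### Fix $S,G$, update $U$

For $\beta>0$, completing the square shows that the unique minimizer is the Euclidean projection

$$
U=\Pi_{\mathcal U}(-\alpha_2L_S/\beta). \tag{4}
$$

Projection onto a closed convex set is nonexpansive, so this too is a Lipschitz function of $S$. We call (4) with $\beta=\alpha_3$ the *exact update*.

The source computes this block by a closed formula. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L_S$, with orthonormal eigenvectors $q_i$. Let $l$ count the eigenvalues below $\lambda_k$, and let $h$ count those at most $\lambda_k$. The *spectral update* is

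$$
U=\sum_i u_iq_iq_i^\top,\qquad 
u_i=\begin{cases}1,&i\le l,\\ \frac{k-l}{h-l},&l<i\le h,\\ 0,&i>h.\end{cases} \tag{5}
$$

Define the eigengap $\delta(L_S)=\min\{|\lambda_i-\lambda_k|:\lambda_i\ne\lambda_k\}$, with $\min\emptyset=+\infty$.

This is the source's $\breve\delta(L_S)$ when $0<l$ and $h<N$. At either end of the spectrum, its conventions literally give $\breve\delta=+\infty$. That would make (5) optimal for every weight, which Example 1 refutes. We therefore read $\breve\delta$ as the actual gap $\delta(L_S)$ throughout.

**Theorem 1 (Optimality of the spectral update; after Yang et al. 2020).** *The matrix (5) minimizes $F_\beta(S,G,\cdot)$ over $\mathcal U$ whenever $0\le\beta\le\alpha_2\delta(L_S)$.*

> **Algorithm 1** (Jiang et al. 2021)
>
> **Input:** any $S_0\in\mathcal S$ and any symmetric $U_0$.
>
> **For** $t=1,2,\dots$
> 1. Compute $G_t$ from $S_{t-1}$ by (2).
> 2. Compute $S_t$ from $(G_t,U_{t-1})$ by (3).
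> 3. Compute $U_t$ from $S_t$, always by the exact update or always by the spectral update.

The segmentation is obtained by spectral clustering of the consensus affinity, which is the symmetric part of $\sum_vS_t\odot G_t^{(v)}$.

## Convergence Analysis

For $t\geq1$, write $z_t=(S_t,G_t,U_t)\in\mathcal K$, and let $\delta=\inf_{t\ge1}\delta(L_{S_t})$.

**Definition 1 (Global convergence).** *A run converges globally for $F_\beta$ if:*

*(i) $\sum_t\|z_{t+1}-z_t\|<\infty$, and the limit $z^*$ is a critical point of $F_\beta$ on $\mathcal K$;*

*(ii) $F_\beta(z_t)$ is nonincreasing and tends to $F_\beta(z^*)$;*

*(iii) $\frac1T\sum_{t=1}^T\sigma_\beta(z_t)^2=O(1/T)$ and $F_\beta(z_T)-F_\beta(z^*)=O(1/T)$.*

The source's statement does not name the quantity to which its rate refers. The first bound in (iii) is the meaning given in Theorem 4 of Yang et al. (2020), which the source follows. The second covers the loss as well. The constants may depend on the run.

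**Theorem 2 (Surrogate problem).** *For every initialization, Algorithm 1 converges globally for $F_{\alpha_3}$ in each of the following cases:*

*(a) the exact update is used, with any $\alpha_3>0$;*

*(b) the spectral update is used, and $0<\alpha_3\le\alpha_2\delta$.*

**Theorem 3 (Original problem).** *For every initialization, Algorithm 1 with the spectral update converges globally for $F_0$ provided that $\delta>0$. In particular, it does so under the source's hypothesis $0<\alpha_3<2\alpha_2\delta$.*

The source identifies the two updates whenever $\alpha_3<2\alpha_2\delta$, but they can differ once $\alpha_3>\alpha_2\delta$. Theorem 2(a) covers the whole published range for the update that solves the subproblem. For the spectral update, the constant in Theorem 2(b) cannot be improved.

**Example 1.** Take $N=2$ and $V=k=\alpha_1=\alpha_2=S_{\max}=G_{\min}=1$. Let $J=\frac12\mathbf 1\mathbf 1^\top$, $S_0=2J-I$, $A^{(1)}=2S_0$ and $U_0=J$. Then $L_{S_0}=2(I-J)$. Formulas (2), (3) and (5) give $z_t=(S_0,S_0,J)$ for all $t\geq 1$, so $\delta=2$. On the feasible segment $U=(1-s)J+s(I-J)$, $0\le s\le1$, the surrogate loss is

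$$
\text{const}+2s+\frac{\alpha_3}2\bigl((1-s)^2+s^2\bigr).
$$

Its derivative at $s=0$ is $2-\alpha_3$. Hence the limit is not critical for any $\alpha_3>2=\alpha_2\delta$, although the published hypothesis allows $\alpha_3=3$.

## Proofs

### Shortest Steps

Let $F$ be a polynomial, let $X,Y$ be compact semialgebraic sets, and let $(x_t,y_t)\in X\times Y$ satisfy

$$
y_t\in\arg\min_YF(x_t,\cdot),\qquad x_{t+1}\in\arg\min_XF(\cdot,y_t). \tag{6}
$$

The values $F(x_t,y_t)\ge F(x_{t+1},y_t)\ge F(x_{t+1},y_{t+1})$ decrease to a common limit $F_\infty$. Put

$$
r_t=F(x_{t+1},y_t)-F_\infty,\qquad d_t=\|x_{t+1}-x_t\|.
$$

**Lemma 1.** *There is $\theta\in(0,1)$ such that $r_t^\theta\le d_t$ for all large $t$.*

*Proof.* If some $r_t$ vanishes, so do all later ones. Assume therefore that every $r_t$ is positive.

Call $w=(x,y,x^+)\in X\times Y\times X$ a *step* if $y$ minimizes $F(x,\cdot)$ on $Y$ and $x^+$ minimizes $F(\cdot,y)$ on $X$. Its *level* is $r(w)=F(x^+,y)-F_\infty$, and its *length* is $d(w)=\|x^+-x\|$. The steps form a compact set, so every attained level has a shortest step.

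Let $E$ be the set of steps of positive level that are shortest at their level. It is semialgebraic by Fact 1. It contains a step at each level $r_t$, so by compactness its closure contains a point $w^*$ of level $0$. Take the curve $w(\tau)=(x(\tau),y(\tau),x^+(\tau))$ given by Fact 2, and let $\rho(\tau)=r(w(\tau))$.

Fix $0<\tau\le\frac12$. Since $w(\tau)$ is a step, the functions $s\mapsto F(x^+(s),y(\tau))$ and $s\mapsto F(x(\tau),y(s))$ on $(0,1)$ are both minimal at $s=\tau$. Their derivatives vanish there:

$$
\langle\nabla_xF(x^+,y),\dot x^+\rangle=0,\qquad\langle\nabla_yF(x,y),\dot y\rangle=0 .
$$

The chain rule now gives

$$
\rho'(\tau)=\bigl\langle\nabla_yF(x^+,y)-\nabla_yF(x,y),\ \dot y\bigr\rangle\le C\,d(w(\tau)). \tag{7}
$$

Here $C>0$ is independent of $\tau$, because $\nabla F$ is Lipschitz on bounded sets and $\dot y$ is bounded on $[0,\frac12]$.

The function $\rho$ is analytic, vanishes at $0$, and is positive on $(0,1)$. So $\rho\sim a\tau^p$ and $\rho'\sim pa\tau^{p-1}$ as $\tau\downarrow0$, for some $a>0$ and integer $p\ge1$. With $\theta=1-\frac1{2p}$, we have $\rho^\theta=O(\tau^{p-1/2})=o(\rho')$. By (7), $\rho(\tau)^\theta\le d(w(\tau))$ on some interval $(0,\varepsilon]$.

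For large $t$, the intermediate value theorem gives $\tau\in(0,\varepsilon]$ with $\rho(\tau)=r_t$. The step $(x_t,y_t,x_{t+1})$ has the same level as the shortest step $w(\tau)$. Hence $r_t^\theta\le d(w(\tau))\le d_t$. ∎

**Lemma 2.** *If also $F(x_t,y_t)-F(x_{t+1},y_t)\ge\mu d_t^2$ for some $\mu>0$ and all $t$, then $\sum_td_t<\infty$.*

*Proof.* Let Lemma 1 hold for $t\ge t_0$, and put $\varphi_t=r_t^{1-\theta}/(\mu(1-\theta))$. For $t\ge t_0$, the hypothesis, the concavity of $s^{1-\theta}$, and Lemma 1 give in turn

$$
d_{t+1}^2\le\frac{r_t-r_{t+1}}\mu\le r_t^\theta(\varphi_t-\varphi_{t+1})\le d_t(\varphi_t-\varphi_{t+1}).
$$

By the inequality of arithmetic and geometric means, $2d_{t+1}\le d_t+\varphi_t-\varphi_{t+1}$. Summing yields $\sum_{t=t_0+1}^{T}d_t\le d_{t_0}+\varphi_{t_0}$ for every $T>t_0$. ∎

### Proof of Theorem 1

Let $U$ be given by (5). It lies in $\mathcal U$, and the gradient $\alpha_2L_S+\beta U$ has eigenvectors $q_i$ with eigenvalues $m_i=\alpha_2\lambda_i+\beta u_i$. Since $|u_i-u_k|\le1$ and $\beta\le\alpha_2\delta(L_S)$, the difference $m_i-m_k$ is nonpositive for $i\le l$, zero for $l<i\le h$, and nonnegative for $i>h$.

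For any $U'\in\mathcal U$, the numbers $u_i'=q_i^\top U'q_i$ lie in $[0,1]$ and sum to $k$. Therefore

$$
\langle\alpha_2L_S+\beta U,\ U'-U\rangle=\sum_i(m_i-m_k)(u_i'-u_i)\ge0,
$$

because each term is nonnegative. The subproblem is convex, so $U$ is a minimizer. ∎

### Proof of Theorems 2 and 3

Call $\beta\ge0$ *admissible* if $U_t$ minimizes $F_\beta(S_t,G_t,\cdot)$ on $\mathcal U$ for every $t\ge1$. For the exact update, $\alpha_3$ is admissible. For the spectral update, every weight $0\le\beta\le\alpha_2\delta$ is admissible by Theorem 1. In each case to be proved, the weight in the conclusion is admissible, and so is some positive weight. Fix any admissible $\beta$ and write $F=F_\beta$.

**Finite length.** No term of (1) involves both $G$ and $U$, so they can be treated as one block. Set

$$
x_t=S_t,\qquad y_t=(G_{t+1},U_t),\qquad X=\mathcal S,\qquad Y=\{G\in\mathcal G:\|G\|\le B\}\times\mathcal U,
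$$

where $B$ bounds the norm of (2) on $\mathcal S$. These sets are compact and semialgebraic, and (6) holds for $t\ge1$.

On $\mathcal S$, the function $F(\cdot,y_t)$ is strongly convex with modulus $VG_{\min}^2$. Lemma 2 applies with $\mu=VG_{\min}^2/2$, so $\sum_t\|S_{t+1}-S_t\|<\infty$. By (2), and by (4) with a positive admissible weight, $G_{t+1}$ and $U_t$ are fixed Lipschitz functions of $S_t$. Thus $\sum_t\|z_{t+1}-z_t\|<\infty$, and $z_t$ converges to some $z^*\in\mathcal K$.

**Stationarity.** For $t\ge2$, let

$$
\xi_t=\bigl(\nabla_SF(S_t,G_t,U_{t-1}),\ \nabla_GF(S_{t-1},G_t,U_{t-1}),\ \nabla_UF(z_t)\bigr).
$$

The optimality conditions of the three updates add up to $\langle\xi_t,z'-z_t\rangle\ge0$ for all $z'\in\mathcal K$. Since $\nabla F$ is Lipschitz on bounded sets,

$$
\sigma_\beta(z_t)\le\|\nabla F(z_t)-\xi_t\|\le C'\|z_t-z_{t-1}\|.
$$

Hence $\sum_t\sigma_\beta(z_t)^2<\infty$, which gives the first bound in (iii). Moreover $\xi_t\to\nabla F(z^*)$, so $\langle\nabla F(z^*),z'-z^*\rangle\ge0$ for all $z'\in\mathcal K$. This completes (i).

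**Loss.** No update increases $F$, so (ii) follows by continuity, and $F_\infty=F(z^*)$. By Lemma 1, $r_t\le r_t^\theta\le d_t$ for large $t$, so $\sum_tr_t<\infty$. As $r_t$ is nonincreasing,

$$
0\le F(z_{T+1})-F(z^*)\le r_T\le\frac1T\sum_{t\ge1}r_t .
$$

This is the second bound in (iii). ∎

### Boundary Cases

**Remark 1 (No eigengap).** For the spectral update, $\beta=0$ is always admissible, and a positive weight was used only to control $U_t$. So even when $\delta=0$, the matrices $S_t$, $G_t$ and the consensus affinity converge, and $F_0(z_T)$ approaches its limit at rate $O(1/T)$. We do not claim that $U_t$ converges in this case.

**Remark 2 ($G_{\min}=0$).** The source introduces $G_{\min}$ to exclude zero entries, so we took it positive. The theorems also hold for $G_{\min}=0$, provided that the denominators in (3) never vanish. Only the finite-length step changes.

For a positive admissible weight, the loss is uniformly strongly convex in $(G,U)$. Lemma 2 with the blocks exchanged shows that $(G_{t+1},U_t)$ has finite length. Fix $i\ne j$ and put $s_t=(S_t)_{ij}$. If the denominator in (3) has a positive limit, then $s_{t+1}$ is eventually a Lipschitz function of $(G_{t+1},U_t)$. Otherwise, some entry of $G_{t+1}$ equals $as_t/(s_t^2+\alpha_1)$ with a fixed $a>0$ and tends to $0$. Then $s_t\to0$, and this map has a Lipschitz inverse near $0$. Either way, $s_t$ has finite length.

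## Conclusion

The convergence of the fusion algorithm follows from one inequality between the loss gap and the step length. We obtained it by differentiating the loss along a curve of shortest steps. With exact updates, it gives global convergence for every surrogate weight $\alpha_3>0$. With the spectral update and an eigengap $\delta>0$, it gives global convergence for the original problem, and for the surrogate in the sharp range $\alpha_3\le\alpha_2\delta$.
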